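# Geometrical Properties and the Exact Price of Acceleration without Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider minimizing a smooth non-convex loss that is strongly convex only toward its minimizer, a geometry that arises in phase retrieval. We determine, up to a constant factor, how many evaluations of the loss and its gradient a deterministic solver needs. For condition number $\kappa$ and relative accuracy $\epsilon$, the answer is $\Theta(\sqrt{\kappa\log\kappa}\,\log(1/\epsilon))$. The upper bound comes from a bisection that leaves its search line, and improves the best known deterministic guarantee. The lower bound shows that no deterministic solver attains Nesterov's rate under this geometry, although randomized solvers do. For smooth star-convex losses, the optimal deterministic error after $N$ evaluations is of order $(\log N)/N^2$. Both results extend to quasar-convex losses, with the optimal dependence on the quasar parameter.**

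## I. Introduction

Consider a loss $\ell:\mathbb R^n\to\mathbb R$ with an $L$-Lipschitz gradient and a global minimizer $x$. We may evaluate $\ell$ and $\nabla\ell$ at points of our choice, and we want to solve

$$\textbf{(P)}\qquad \min_{z\in\mathbb R^n}\ \ell(z).$$

In many estimation problems $\ell$ is not convex, but it behaves like a convex function between any point and $x$:

$$\langle\nabla\ell(z),z-x\rangle\ \ge\ \gamma\Big[\ell(z)-\ell(x)+\frac\mu2\|z-x\|^2\Big].\tag{1}$$

For $\gamma=1$ and $\mu>0$, this is called restricted strong convexity in [1] and quasi-strong convexity in [3]. For $\gamma=1$ and $\mu=0$ it is star-convexity. For general $\gamma\in(0,1]$ it is quasar-convexity [4], [5].

Zhou, Zhang and Liang [1] showed that the amplitude loss of Gaussian phase retrieval satisfies eq. (1) with $\gamma=1$ near the signal. They also established a quadratic upper bound, the Polyak-Łojasiewicz inequality and quadratic growth. For Nesterov's method [2], they then obtained

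$$\ell(z^{(t)})-\ell(x)\le\Big(1-\sqrt{\tfrac\mu L}\Big)^t\Big[\ell(z^{(0)})-\ell(x)+\frac\mu2\|z^{(0)}-x\|^2\Big]+\epsilon^{(t)}.\tag{2}$$

The term $\epsilon^{(t)}$ records violations of convexity along the trajectory and is left uncontrolled. It is natural to ask whether some solver can remove it using the geometry alone.

Hinder, Sidford and Sohoni [4] nearly achieved this by running a binary search in every iteration, which costs an extra factor of $\log\kappa$, where $\kappa=L/\mu$. Wang and Wibisono [7] avoided that factor by randomization. To our knowledge, it has remained open whether a deterministic solver must lose anything. We show that it must, and that the exact loss is $\sqrt{\log\kappa}$.

### A. Our Contributions

For $\gamma=1$, the deterministic query complexity of **(P)** is as follows, up to constant factors.

| | $\mu>0$ | $\mu=0$ |
|---|---|---|
| Previous lower bound [2], [6] | $\sqrt\kappa\,\log\frac1\epsilon$ | $\epsilon^{-1/2}$ |
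| Previous upper bound [4] | $\sqrt\kappa\,\log\kappa\,\log\frac1\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ |
| **This paper, both bounds** | $\sqrt{\kappa\log\kappa}\,\log\frac1\epsilon$ | $\epsilon^{-1/2}\sqrt{\log\frac1\epsilon}$ |

For general $\gamma$, both of our bounds are multiplied by $1/\gamma$, provided that $\kappa\ge C\gamma^{-4}$ or $\epsilon\le c\gamma^4$, respectively.

The lower bound allows arbitrary adaptive queries and unlimited computation. It has three consequences.

- The properties established in [1] cannot yield eq. (2) without an error term, for any deterministic solver that makes a bounded number of queries per iteration.
- For deterministic solvers, smooth star-convex minimization is strictly harder than smooth convex minimization.
- Randomization strictly improves the dimension-free complexity of this smooth problem, even when exact function values are available.

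### B. Related Work

Acceleration under eq. (1) was obtained with exact low-dimensional minimization in [9], [10], and with a finite binary search in [4]. The latter work also proves a lower bound of order $\gamma^{-1}\epsilon^{-1/2}$ for $\mu=0$. The randomized solver in [7] uses the continuized scheme of [8]. Momentum under additional curvature or aiming conditions is studied in [11], [12], and for the smooth phase retrieval loss in [14]. The Polyak-Łojasiewicz inequality alone does not permit acceleration [13].

Gaps between deterministic and randomized solvers are known for finding stationary points in one dimension [16] and Goldstein stationary points [17]. Logarithmic costs of binary search appear in both works.

Our upper bound uses Nesterov's potential function in the form adopted in [4]. Our lower bound uses the resisting oracle of [6], a variant of the zero-chains of [15], and Lasry-Lions regularization [18]. The new ingredients are the sliding bisection of Section III and the constructions behind Propositions 1 and 2.

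### C. Organization and Notations

Section II defines the problem class and gives two geometrical lemmas. Section III presents the solver, Section IV gives the matching lower bound, and Section V concludes. The appendices construct the hard losses.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and Hessian bounds are understood almost everywhere. The closed ball with center $z$ and radius $r$ is $\mathcal B(z,r)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write

$$\mathcal A_xF(z):=\langle\nabla F(z),z-x\rangle$$

for the radial derivative of $F$ about $x$. An *online rule* answers each input before it sees the next one.

## II. Geometrical Properties of the Problem

**Definition 1.** *For $0<\gamma\le1$ and $0\le\mu\le L$, the class $\mathcal Q(\gamma,\mu,L)$ consists of the $L$-smooth losses that satisfy eq. (1) for some global minimizer $x$ and all $z$.*

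*A query at $z$ returns $\ell(z)$ and $\nabla\ell(z)$. A deterministic solver knows $n,\gamma,\mu,L,\epsilon$ and a starting point $z^{(0)}$.*

- *If $\mu>0$, it is given $\Delta_0\ge\ell(z^{(0)})-\ell(x)+\frac\mu2\|z^{(0)}-x\|^2$, and must query a point with $\ell(z)-\ell(x)\le\epsilon\Delta_0$.*
- *If $\mu=0$, it is given $R\ge\|z^{(0)}-x\|$, and must query a point with $\ell(z)-\ell(x)\le\epsilon LR^2$.*

*We denote by $N(\epsilon)$ the least number of queries that suffices in every dimension.*

For $\gamma=1$ and $\mu>0$, every member of the class has all four kinds of geometry considered in [1], globally. Smoothness gives the quadratic upper bound, and eq. (1) is restricted strong convexity. Young's inequality applied to eq. (1) gives $\ell(z)-\ell(x)\le\|\nabla\ell(z)\|^2/(2\mu)$. Integrating eq. (1) along a ray from $x$ gives $\ell(z)-\ell(x)\ge\frac\mu2\|z-x\|^2$.

What convexity adds is a comparison between secants and tangents. Without it, a solver that sees a favorable secant must search for a favorable tangent. Our two lemmas describe this search from the two sides. Fix a direction $d$ and write

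$$s(p,\alpha):=\frac{\ell(p+\alpha d)-\ell(p)}{\alpha}.$$

**Lemma 1.** *Let $\ell$ be $L$-smooth, $\alpha>0$, and $D=\nabla\ell(p+\alpha d)-\nabla\ell(p)$. Then*

$$s\Big(p+\frac D{2L},\alpha\Big)\ge s(p,\alpha)+\frac{\|D\|^2}{4L\alpha}.$$

*This translation changes the gradient at each endpoint by at most $\|D\|/2$.*

*Proof.* The function $p\mapsto\alpha s(p,\alpha)$ is $2L$-smooth with gradient $D$, so an ascent step of size $1/(2L)$ gains at least $\|D\|^2/(4L)$. The second claim is $L$-smoothness. ∎

Thus a change of gradient along a short segment, in any direction, can be converted into slope along $d$. On the other side, an oracle can report a fixed positive derivative at logarithmically many points of a periodic function, while the derivative stays bounded everywhere.

**Lemma 2.** *For every integer $J\ge1$, there is an online rule that receives at most $J$ numbers $s_i$ and returns numbers $y_i$ with the following property. There exists a $1$-periodic, $8\cdot4^J$-smooth function $b$ such that*

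$$b(s_i)=y_i,\qquad b'(s_i)=1,\qquad |b|\le1,\qquad -3\le b'\le1.$$

*Proof.* Reduce the inputs modulo one, so that they cut $[0,1]$ into intervals. We distribute a unit mass over these intervals. After $i$ inputs, an interval of length $l$ will have mass at most

$$m_i(l)=l\Big(1+\frac{i+\log_2l}{J}\Big)_+.$$

This holds initially because $m_0(1)=1$, and $m_i$ is nondecreasing in $i$. Suppose that an interval is split as $l=l_1+l_2$. Convexity gives $l_1\log_2l_1+l_2\log_2l_2\ge l\log_2l-l$, and hence $m_{i+1}(l_1)+m_{i+1}(l_2)\ge m_i(l)$. So its mass can be divided within the new bounds. We answer the input $s$ with $s$ minus the mass of $[0,s]$.

At the end, each interval has mass at most $2l$, and has no mass if $l\le4^{-J}$. Spread each mass as a symmetric triangular density that vanishes at the endpoints. The resulting density $\varrho$ is at most $4$ and is $8\cdot4^J$-Lipschitz. Take $b(s)=s-\int_0^s\varrho$, extended periodically. ∎

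## III. An Accelerated Gradient Solver

Algorithm 1 alternates the translation of Lemma 1 with bisection.

---

**Algorithm 1** Sliding Bisection

**Input:** $z,d,\alpha,M$. Set $p_0=z$ and $\alpha_j=2^{-j}\alpha$.

**Search loop:** for $j=0:M$ do

$$D_j=\nabla\ell(p_j+\alpha_jd)-\nabla\ell(p_j),\qquad p_j'=p_j+\frac{D_j}{2L}.$$

If $j<M$, let $p_{j+1}$ maximize $s(\cdot,\alpha_{j+1})$ over $\{p_j',\ p_j'+\alpha_{j+1}d\}$.

**Output** $y=p_M'$.

---

**Lemma 3.** *Let $\ell$ be $L$-smooth, $d=v-z$, $0<\alpha\le1/32$ and $\sigma>0$. Suppose that*

$$\|\nabla\ell(z)\|^2\le2L\alpha\sigma,\qquad s(z,\alpha)\ge-\sigma,\qquad L\alpha_M\|d\|^2\le2\sigma.$$

*Then the output of Algorithm 1 satisfies*

$$\langle\nabla\ell(y),v-y\rangle\ge\frac{\|\nabla\ell(y)\|^2}{160L\alpha}-3\sigma.\tag{3}$$

*Proof.* Put $g=\nabla\ell(y)$, $G=\|\nabla\ell(z)\|$ and $S=\sum_j\|D_j\|$.

Bisection never decreases the secant slope, and $\sum_j\alpha_j\le2\alpha$. Smoothness, Lemma 1 and the Cauchy-Schwarz inequality therefore give

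$$\langle g,d\rangle\ge s(y,\alpha_M)-\sigma\ge-2\sigma+\sum_j\frac{\|D_j\|^2}{4L\alpha_j}\ge-2\sigma+\frac{S^2}{8L\alpha}.$$

Let $G_j$ be the smaller of the two gradient norms at the endpoints of the $j$-th segment. After the translation, both norms are at most $G_j+\frac32\|D_j\|$. The next segment keeps one of these endpoints, so $G_{j+1}\le G_j+\frac32\|D_j\|$. Hence $\|g\|\le G+\frac32S$, which implies

$$\|g\|S\le\tfrac12G^2+2S^2,\qquad S^2\ge\tfrac15\|g\|^2-\tfrac12G^2.$$

Finally, $v-y=(1-\theta)d-u$ with $0\le\theta\le\alpha$ and $\|u\|\le S/(2L)$. Thus

$$\langle g,v-y\rangle\ge-2\sigma+\frac{S^2}{16L\alpha}-\frac{\|g\|S}{2L}\ge-2\sigma-\frac{G^2}{4L}+\frac{S^2}{32L\alpha}.$$

Substituting the bound on $S^2$ and using $G^2\le2L\alpha\sigma$ proves eq. (3). ∎

In the usual analysis, a gradient step supplies a gain of order $\|g\|^2/L$ to pay for the momentum update. The factor $1/\alpha$ in eq. (3) allows a larger update when $\alpha$ is smaller than the usual $1/\sqrt\kappa$. Searches can then be made less often. For $\mu>0$, set

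$$M=\Big\lceil2\log_2\frac{2\kappa}\gamma\Big\rceil,\qquad\alpha=\frac1{32\sqrt{\kappa M}},\qquad\tau=\frac\gamma5\sqrt{\frac M\kappa}.$$

Since $2\le M\le4\kappa/\gamma$, we have $\tau\le1/2$.

---

**Algorithm 2** Accelerated Gradient Solver with Sliding Bisection

**Initialization:** $z=v=z^{(0)}$ and $\Delta=\Delta_0$.

**Gradient loop:** while $\Delta>\epsilon\Delta_0$, set $\sigma=\gamma\Delta/6$ and $d=v-z$, and apply the first applicable step.

1. If $\|\nabla\ell(z)\|^2\ge2L\alpha\sigma$, set $z\leftarrow z-\nabla\ell(z)/L$ and $\Delta\leftarrow\Delta-\alpha\sigma$.
2. If $s(z,\alpha)\le-\sigma$, set $z\leftarrow z+\alpha d$ and $\Delta\leftarrow\Delta-\alpha\sigma$.
3. Otherwise obtain $y$ from Algorithm 1, replace $z$ by $y$ if $\ell(y)<\ell(z)$, and set
$$v\leftarrow(1-\tau)v+\tau y-\frac{\tau}{\gamma\mu}\nabla\ell(y),\qquad\Delta\leftarrow\Big(1-\frac\tau2\Big)\Delta.$$

**Output** $z$.

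---

**Theorem 1.** *Let $\mu>0$ and $\epsilon\le1/2$. On $\mathcal Q(\gamma,\mu,L)$, Algorithm 2 gives*

$$N(\epsilon)\le\frac C\gamma\sqrt{\kappa\log\frac{2\kappa}\gamma}\ \log\frac1\epsilon.$$

*Proof.* We show that the invariant

$$\Phi:=\ell(z)-\ell(x)+\frac\mu2\|v-x\|^2\le\Delta$$

is preserved. Steps 1 and 2 decrease $\ell(z)$ by at least $\alpha\sigma$ and leave $v$ unchanged.

In step 3, eq. (1) at $z$ gives $\|z-x\|\le2\|\nabla\ell(z)\|/(\gamma\mu)$. Since step 1 did not apply, $\|z-x\|^2\le4\kappa\alpha\Delta/(3\gamma\mu)$. Also $\|v-x\|^2\le2\Delta/\mu$, so $\|d\|^2\le5\kappa\Delta/(\gamma\mu)$. As $2^M\ge\kappa^2/\gamma^2$, all hypotheses of Lemma 3 hold.

Let $g=\nabla\ell(y)$, and mark updated quantities by $+$. Expand $\|v^+-x\|^2$, and use convexity of the squared norm and eq. (1) at $y$. This gives

$$\frac\mu2\|v^+-x\|^2\le(1-\tau)\frac\mu2\|v-x\|^2-\tau[\ell(y)-\ell(x)]-\frac{\tau(1-\tau)}\gamma\langle g,v-y\rangle+\frac{\tau^2\|g\|^2}{2\gamma^2\mu}.$$

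We also have $\ell(z^+)\le(1-\tau)\ell(z)+\tau\ell(y)$. By eq. (3),

$$\Phi^+\le(1-\tau)\Delta+\frac{\tau\Delta}2+\frac{\tau\|g\|^2}\gamma\Big(\frac\tau{2\gamma\mu}-\frac{1-\tau}{160L\alpha}\Big).$$

The last bracket is nonpositive because $\tau=\gamma/(160\kappa\alpha)\le1/2$. This proves the invariant.

Steps 1 and 2 use at most two queries and multiply $\Delta$ by $1-\gamma\alpha/6$. Step 3 uses at most $5M$ queries and multiplies $\Delta$ by $1-\tau/2$. In each case, $\log\Delta$ falls by at least $\gamma/(384\sqrt{\kappa M})$ per query. The final iteration and a query at the output add at most $5M+1\le C\sqrt{\kappa M}/\gamma$ queries. ∎

The proof uses eq. (1) only at queried points. This allows a reduction for $\mu=0$.

**Corollary 1.** *On $\mathcal Q(\gamma,0,L)$, for $\epsilon\le1/2$,*

$$N(\epsilon)\le\frac C\gamma\sqrt{\frac1\epsilon\log\frac1{\gamma\epsilon}}.$$

*Proof.* Let $F=\ell-\ell(x)+L\operatorname{dist}(\cdot,\mathcal B(z^{(0)},R))^2$. The penalty is convex and vanishes at $x$. Thus $F$ is $3L$-smooth, $\mathcal A_xF\ge\gamma F$, and $F(z^{(0)})\le LR^2/2$. The unknown additive constant $\ell(x)$ does not affect Algorithm 2.

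Suppose that we have a point with $F\le2h$, where $h\le LR^2/4$, and put $\mu'=h/(8R^2)$. Wherever $F(z)\ge h$, we have $F(z)\ge\frac{\mu'}2\|z-x\|^2$. This is immediate for $\|z-x\|\le4R$, and follows from the penalty otherwise. At such points, $F$ satisfies eq. (1) with parameters $(\gamma/2,\mu')$.

Run Algorithm 2 with these parameters, $\Delta_0=4h$ and accuracy $1/4$. Either some query has $F<h$, or the proof of Theorem 1 applies. In both cases, the best query has $F\le h$. Starting from $h=LR^2/4$, repeatedly halve $h$ and sum the geometrically growing costs. ∎

## IV. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C$ such that the following hold.*

*(a) If $\mu>0$, $\kappa\ge C\gamma^{-4}$ and $\epsilon\le c$, then*

$$N(\epsilon)\ge\frac c\gamma\sqrt{\kappa\log\kappa}\ \log\frac1\epsilon.$$

*(b) If $\mu=0$ and $\epsilon\le c\gamma^4$, then*

$$N(\epsilon)\ge\frac c\gamma\sqrt{\frac1\epsilon\log\frac1\epsilon}.$$

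*In each case, a dimension of the order of the stated bound suffices.*

The proof rests on two propositions. Fix $A=10^9$. For $\Lambda\ge\max\{\Lambda_0,\gamma^{-4}\}$, where $\Lambda_0$ is a sufficiently large absolute constant, set

$$J=\Big\lfloor\frac{\log_2\Lambda}{40}\Big\rfloor,\quad K=\Big\lceil\sqrt{\Lambda/J}\Big\rceil,\quad P=\Big\lceil\frac J\gamma\Big\rceil,\quad T=KP\asymp\frac{\sqrt{\Lambda\log\Lambda}}\gamma.\tag{4}$$

In both propositions, $V\subset\mathbb R^n$ is a given subspace and $n\ge\dim V+7T$.

**Proposition 1.** *There is an online rule that answers queries $z_1,\dots,z_T$ with the following property. There exist a $C\Lambda$-smooth function $\phi$ with $|\phi|\le1$, and a point $\bar x\perp V$ with $\|\bar x\|\le1$, such that the answers are $(\phi(z_t),\nabla\phi(z_t))$ and*

$$\mathcal A_{\bar x}\phi(z_t)\ge A\gamma\qquad\text{whenever }\|z_t\|\le40.$$

The construction starts from a chain function, whose gradient reveals one new direction per query. The usual way to obtain a positive radial derivative is to give $\bar x$ a component along every such direction, and the constraint $\|\bar x\|\le1$ then limits $T$. Lemma 2 supplies the radial derivative without using this budget, until $J$ queries have accumulated in one place. Only $T/J$ components are then needed, which gains a factor of $\sqrt J$ in $T$. Appendix I gives the proof.

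Proposition 1 controls only the queried points. The next result, proved in Appendix II, uses one more hidden direction to enforce eq. (1) at the other points.

**Proposition 2.** *There are an absolute constant $R_0\ge40$ and an online rule that answers queries $z_1,\dots,z_T$ with the following property. There exist a function $F$, a point $x'\perp V$, a subspace $V'$ of dimension at most $T+1$, and a unit vector $e\in V'$ such that:*

*(a) The answers are $(F(z_t),\nabla F(z_t))$. Moreover, $F$ is $C\Lambda$-smooth and $F(0)\le C$.*

*(b) $\|x'\|\le\sqrt2$, $\langle e,x'\rangle=1$, and $\langle e,z_t\rangle=0$ for all $t$.*

*(c) $F(z)=\|z\|^2$ for $\|z\|\ge R_0$, and $F(z)=\|z-x'\|^2$ on $\mathcal B(x',1/3)$.*

*(d) If $x-x'\perp V'$ and $\|x-x'\|\le1/2$, then whenever $\|z-x'\|\ge10\|x-x'\|$,*

$$\mathcal A_xF(z)\ge\gamma\Big[F(z)+\tfrac12\|z-x\|^2\Big],\qquad F(z)\ge c\|z-x\|^2.\tag{5}$$

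By (c), this construction can be nested inside itself.

*Proof of Theorem 2.* Fix a deterministic solver starting at $0$, and divide its queries into $E$ stages of $T$ queries each. Put $r_k=(100R_0)^{-k}$, $x_0=0$ and $\ell_0(z)=\|z\|^2$. At the start of stage $k=0,\dots,E-1$, we have a fixed function $\ell_k$ that equals $\|z-x_k\|^2$ on $\mathcal B(x_k,2R_0r_k)$.

Apply Proposition 2 to the rescaled queries $(z-x_k)/r_k$, with $V$ equal to the sum of the subspaces $V'$ from earlier stages. Denote its function and point by $F_k$ and $x_k'$. Answer according to

$$\ell_{k+1}(z)=\ell_k(z)+r_k^2F_k\Big(\frac{z-x_k}{r_k}\Big)-\|z-x_k\|^2,$$

and at the end of the stage set $x_{k+1}=x_k+r_kx_k'$.

By (c), the change is supported in $B_k:=\mathcal B(x_k,R_0r_k)$, and $\ell_{k+1}$ has the form required for the next stage. Locally, $\ell_{k+1}$ equals either $\ell_k$ or the rescaled $F_k$, so the smoothness constant does not grow.

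The balls $B_k$ are nested. By (b), the queries of stage $k$ lie outside $B_{k+1}$. Hence all answers agree with the final loss $\ell=\ell_E$.

Let $x=x_E$. For each $k<E$, the vector $x-x_{k+1}$ is orthogonal to the subspace $V'$ of stage $k$, and

$$\|x-x_{k+1}\|\le2r_{k+1}\le R_0r_{k+1}/10.$$

So (d) shows that $\ell$ satisfies eq. (5) outside $B_1$ and on each $B_k\setminus B_{k+1}$. On $B_E$ we have $\ell=\|z-x\|^2$, which also satisfies eq. (5). Therefore

$$\ell\in\mathcal Q(\gamma,1,C\Lambda),\qquad\ell(x)=0,\qquad\ell(0)\le C,\qquad\|x\|\le2.$$

By (b), every query in stage $k$ has distance at least $r_k$ from $x$. Thus all $ET$ queries have $\ell\ge cr_{E-1}^2$.

For part (a), take $\Lambda=\kappa/C$ and let $\Delta_0$ be a sufficiently large absolute constant. Choose the largest $E$ with $cr_{E-1}^2>\epsilon\Delta_0$. Then $E\asymp\log(1/\epsilon)$, and eq. (4) gives the claim. For part (b), take $E=1$, $R=2$, and $\Lambda$ equal to a small constant times $1/\epsilon$. Translating and rescaling the loss gives all other values of the parameters. Dimension $9ET$ suffices throughout. ∎

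## V. Conclusion

We determined the deterministic complexity of smooth minimization when convexity holds only toward the minimizer. Compared with convex minimization, it is larger by exactly the square root of a logarithm, up to constants.

The lower bound concerns solvers that know only the geometry, so it does not preclude faster methods that use the measurement vectors of a phase retrieval problem. It also applies when smoothness is weakened to the one-sided quadratic bound of [1]. Our upper bound, however, uses two-sided smoothness in Lemma 1, which the amplitude loss lacks. The exact complexity under the one-sided bound remains open.

## Appendix I: Proof of Proposition 1

In both appendices, fix an infinitely differentiable even function $\beta:\mathbb R\to[0,1]$. We require that it equal $1$ on $[-\frac12,\frac12]$, vanish outside $(-1,1)$, be nonincreasing on $[0,\infty)$, and satisfy $|\beta'|\le3$. In this appendix, $\mathcal A=\mathcal A_{\bar x}$.

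### A. A monotone chain

Let $\zeta(s)=\int_0^s\beta(u/6)\,du$ and $\eta(s)=s\beta(6s)$. With the convention $\beta(s_0)=0$, define on $\mathbb R^k$

$$h_k(s)=\frac1{10k}\sum_{j=1}^k\big[\zeta(s_j)-\beta(s_{j-1})\eta(s_j)\big].$$

With the convention $\eta(s_{k+1})=0$, its derivatives are

$$10k\,\partial_jh_k(s)=\beta(s_j/6)-\beta(s_{j-1})\eta'(s_j)-\beta'(s_j)\eta(s_{j+1}).$$

Here $|\eta|\le1/6$, $\eta'\le1$ and $\eta'(0)=1$. The functions $\eta'$ and $\beta'$ have disjoint supports inside $[-1,1]$, and the Hessian is tridiagonal. These facts give the following properties.

- **(H1)** $|h_k|\le1$, $\|\nabla h_k\|\le C/\sqrt k$, and $h_k$ is $(C/k)$-smooth.
- **(H2)** $\partial_jh_k\ge0$ everywhere, and $\partial_jh_k(s)=0$ if $|s_j|\ge6$.
- **(H3)** If $s_i=0$ for all $i\ge j$, then $\partial_ih_k(s)=0$ for all $i>j$.
- **(H4)** If $s_k=0$, some index $j$ satisfies $\partial_jh_k\ge1/(20k)$ throughout $\mathcal B(s,1)$.

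For (H4), choose the first $j$ with $|s_j|\le2$. On the ball, the $j$-th coordinate has magnitude at most $3$, and the preceding one, if any, has magnitude greater than $1$.

### B. The function and the answers

Let $C_0$ be the total variation of $q\mapsto2q\beta'(q)$ on $[0,\infty)$. Set

$$A_1=2(3A+C_0+1),\qquad A_2=3A+C_0+5A_1+1,$$

$$\lambda_0=\frac12\sqrt{\frac JT},\qquad\lambda_1=\frac1{4\sqrt T},\qquad\rho=\sqrt K\lambda_1,\qquad\nu=\Lambda^{-0.9},$$

$$\delta_0=\frac{\lambda_0}{40A_2\gamma T},\qquad\delta_1=\frac{\lambda_1}{160A_2K}.$$

By eq. (4), for $\Lambda_0$ large,

$$\gamma KT\asymp\Lambda,\qquad\delta_0^{-2}\asymp\Lambda T,\qquad\rho^{-2}=16P\asymp J/\gamma,\qquad\delta_0\le\min\{\delta_1,\rho/10\}.\tag{6}$$

We use a matrix $U_0$ with $T+1$ columns and matrices $U_1,\dots,U_P$ with $4K$ columns each. All columns together are orthonormal and orthogonal to $V$. Our function is

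$$\phi=\tfrac13(\phi_{\rm long}+\phi_{\rm short}+\phi_{\rm saw}).$$

**The chains.** Define

$$\phi_{\rm long}(z)=-h_{T+1}(U_0^\top z/\delta_0),\qquad\phi_p(z)=-\gamma h_{4K}(U_p^\top z/\delta_1),$$

$$q_p(z)=\rho^{-2}\sum_{i=1}^p\|U_i^\top z-\lambda_1\mathbf 1\|^2,\qquad W_p=\beta(q_p),$$

$$\phi_{\rm short}=\sum_{p=1}^P(W_{p-1}-W_p)\phi_p.$$

Here $q_0=0$. Since $q_p$ is nondecreasing in $p$, the weights $W_{p-1}-W_p$ are nonnegative and sum to at most one. The short chains will handle queries near the part of $\bar x$ that has already been revealed.

**Choice of columns.** Write $t=(p-1)K+i$ with $1\le i\le K$, and call $p$ the period of query $t$. After receiving $z_t$, choose column $t$ of $U_0$ and column $i$ of $U_p$. At the end of period $p$, choose the remaining columns of $U_p$. Choose the last column of $U_0$ after query $T$. Every column is chosen orthogonal to all queries received so far.

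At $z_t$, the last $3K$ coordinates in block $p$ vanish, so $q_p(z_t)\ge3$. By eq. (6),

$$W_{p'}=0\quad\text{on }\mathcal B(z_t,\delta_0),\qquad p'\ge p.\tag{7}$$

Together with (H3), this shows that the values and gradients of $\phi_{\rm long}$ and $\phi_{\rm short}$ at $z_t$ depend only on columns already chosen.

**The sawtooth terms.** Call query $t$ *near* if $q_{p-1}(z_t)\le1/4$. Call it *crowded* if at least $J$ earlier queries lie in $\mathcal B(z_t,\delta_0/4)$. Call it *free* if it is neither near nor crowded. For a free query, set

$$a_t=\sum_{1\le i<p}U_i(U_i^\top z_t-\lambda_1\mathbf 1),\qquad u_t=a_t/\|a_t\|^2.$$

This vector is known at time $t$, and $\|u_t\|\le2/\rho$. For every query, set

$$\chi_t(z)=\beta\big(64\|z-z_t\|^2/\delta_0^2\big),\qquad\pi_t=\chi_t\prod_{s<t}(1-\chi_s).$$

Then $\pi_t\ge0$ and $\sum_t\pi_t\le1$. Define

$$\phi_{\rm saw}(z)=A_1\gamma\nu\sum_{t\ \rm free}\pi_t(z)\,b_t\Big(\frac{\langle u_t,z-z_t\rangle}\nu\Big).$$

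Each $b_t$ comes from its own copy of the rule in Lemma 2. Its inputs are the numbers $\langle u_t,z_k-z_t\rangle/\nu$ for the first $J$ queries $k\ge t$ in $\mathcal B(z_t,\delta_0/8)$. We fix the whole function $b_t$ after these $J$ inputs, or after query $T$ if fewer arrive.

For $t>k$, the weight $\pi_t$ vanishes near $z_k$, because $\chi_k=1$ there. Hence the value and gradient of $\phi_{\rm saw}$ at $z_k$ are determined at time $k$. This completes the online rule.

### C. Boundedness and smoothness

Each of the three summands has magnitude at most one, so $|\phi|\le1$.

By (H1) and eq. (6), $\phi_{\rm long}$ and every $\phi_p$ are $C\Lambda$-smooth. Moreover,

$$\|\nabla\phi_p\|\le C\sqrt{\gamma\Lambda},\qquad\|\nabla W_p\|\le C\sqrt P,\qquad\|\nabla^2W_p\|\le CP.$$

Since $\gamma\ge\Lambda^{-1/4}$, the product rule gives

$$\|\nabla^2\phi_{\rm short}\|\le C\big(\Lambda+P^{3/2}\sqrt{\gamma\Lambda}+\gamma P^2\big)\le C\Lambda.$$

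Any point lies in at most $J$ of the balls $\mathcal B(z_t,\delta_0/8)$ with $t$ free, since otherwise the latest of these queries would be crowded. Likewise, for free $t$, fewer than $J$ of the factors $1-\chi_s$ in $\pi_t$ differ from one on this ball. Thus

$$\|\nabla\pi_t\|\le CJ/\delta_0,\qquad\|\nabla^2\pi_t\|\le CJ^2/\delta_0^2.$$

Using $4^J\le\Lambda^{0.05}$, we obtain

$$\|\nabla^2\phi_{\rm saw}\|\le C\gamma\Big(\frac{4^J}{\nu\rho^2}+\frac{J^2}{\delta_0\rho}+\frac{\nu J^3}{\delta_0^2}\Big)\le CJ^4\Lambda^{0.95}\le C\Lambda.$$

### D. The point $\bar x$

After the last query, choose a maximal set of crowded queries with pairwise distances greater than $\delta_0/2$, and call them *centers*. Their balls of radius $\delta_0/4$ are disjoint and contain at least $J$ queries each. So there are at most $T/J$ centers.

For each center $z_t$, mark an index $j$ supplied by (H4) at $U_0^\top z_t/\delta_0$. Put

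$$\xi_j=6\delta_0+\lambda_0\mathbf 1_{\{j\ \rm marked\}},\qquad\bar x=U_0\xi+\lambda_1\sum_{p=1}^PU_p\mathbf 1.$$

The marks do not affect $\phi$. We have $\bar x\perp V$ and

$$\|\bar x\|^2\le\Big(6\delta_0\sqrt{T+1}+\tfrac12\Big)^2+\tfrac14\le1.$$

### E. The radial derivative

**Long chain.** By (H2) and $\xi_j\ge6\delta_0$, every coordinate contributes a nonnegative amount to $\mathcal A\phi_{\rm long}$. Within distance $\delta_0$ of a center, its marked coordinate gives

$$\mathcal A\phi_{\rm long}\ge\frac{\lambda_0}{20(T+1)\delta_0}\ge A_2\gamma.\tag{8}$$

**Short chains.** Since $6\delta_1\le\lambda_1/2$, we similarly have $\mathcal A\phi_p\ge0$. Also $\mathcal AW_p=2q_p\beta'(q_p)$. Monotonicity of $q_p$ in $p$ gives $\sum_p|\mathcal A(W_{p-1}-W_p)|\le C_0$. Hence

$$\mathcal A\phi_{\rm short}\ge-C_0\gamma\qquad\text{everywhere}.\tag{9}$$

Suppose that query $t$ is near and has period $p$. On $\mathcal B(z_t,\delta_0)$, we have $q_{p-1}\le0.36$, so $W_{p-1}-W_p=1$ by eq. (7). On this ball, (H4) and $\delta_0\le\delta_1$ give

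$$\mathcal A\phi_{\rm short}\ge\frac{\gamma\lambda_1}{160K\delta_1}-C_0\gamma=(A_2-C_0)\gamma.\tag{10}$$

**Sawtooth terms.** For free $t$, we have $\langle u_t,z_t-\bar x\rangle=1$. So $\langle u_t,z-\bar x\rangle\in[\frac12,\frac32]$ on the support of $\pi_t$. If $\|z\|\le40$, the terms of $\mathcal A\phi_{\rm saw}$ involving $\nabla\pi_t$ have total magnitude at most

$$C\gamma\nu J^2/\delta_0\le C\gamma J^3\Lambda^{-1/40}\le\gamma.$$

Consequently, for $\|z\|\le40$,

$$\mathcal A\phi_{\rm saw}\ge A_1\gamma\sum_{t\ \rm free}\pi_t\,b_t'\,\langle u_t,z-\bar x\rangle-\gamma\ge-(5A_1+1)\gamma.\tag{11}$$

**Combining the bounds.** Fix a query with $\|z_k\|\le40$, and let $I=\{t\le k:\chi_t(z_k)>0\}$. Then $k\in I$ and $\sum_{t\in I}\pi_t(z_k)=1$.

If some $t\in I$ is crowded, then $z_k$ is within $5\delta_0/8$ of a center, so eq. (8) applies. If some $t\in I$ is near, eq. (10) applies. In either case,

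$$3\mathcal A\phi(z_k)\ge(A_2-C_0-5A_1-1)\gamma=3A\gamma.$$

Otherwise, every $t\in I$ is free. In particular, query $k$ is not crowded, so it is among the first $J$ queries in each ball $\mathcal B(z_t,\delta_0/8)$ with $t\in I$. By Lemma 2, all the corresponding derivatives $b_t'$ equal one. Eq. (9) and the first inequality in eq. (11) give

$$3\mathcal A\phi(z_k)\ge(A_1/2-1-C_0)\gamma=3A\gamma.\qquad∎$$

## Appendix II: Proof of Proposition 2

### A. The answers

Let $C_*=10^9$. Choose an infinitely differentiable, nonincreasing function $\omega\ge1$ such that

$$\omega=C_*\ \text{on }[0,40],\qquad\omega=1\ \text{on }[R_0,\infty),\qquad r\omega'(r)\ge-\omega(r)/10.$$

This is possible for a large absolute constant $R_0$. Put $G(z)=\|z\|^2\omega(\|z\|)$ and $\chi(z)=\beta(\|z\|/40)$. Run the rule of Proposition 1, and answer with the values and gradients of

$$\chi\cdot(4000+\phi)+(1-\chi)G.\tag{12}$$

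After the last query, choose a unit vector $e$ orthogonal to $V$, $\bar x$, and all $z_t$ and $\nabla\phi(z_t)$. Set

$$x'=\bar x+e,\qquad V'=\operatorname{span}\{e,\nabla\phi(z_1),\dots,\nabla\phi(z_T)\},\qquad w=\langle e,z\rangle.$$

This gives (b). Every $x$ allowed in (d) satisfies $\|x\|\le2$, $\langle e,x\rangle=1$ and $\mathcal A_x\phi(z_t)=\mathcal A_{\bar x}\phi(z_t)$. The functions defined below do not depend on $x$.

Write $r=\|z-x'\|$ and define

$$g(z)=\gamma r^2+(1-\gamma)\int_0^{r^2}\beta(4u)\,du.$$

Then $\min\{r^2,1/8\}\le g\le r^2$. On the convex set

$$\Omega=\mathcal B(0,40)\cap\{|w|\le1/2\},$$

we have $1/2\le r\le42$ and $\nabla g=2\gamma(z-x')$.

Define $\Theta_0=(4000+\phi)/g$ on $\Omega$, and let $Z$ be the set of queries in $\Omega$. We have $2<\Theta_0<10^5$. On $Z$,

$$\mathcal A_x\log\Theta_0\ge\frac{A\gamma}{4001}-16\cdot42^2\gamma\ge0.$$

Since $\phi$ is bounded by one and $C\Lambda$-smooth, $\|\nabla\phi\|\le C\sqrt\Lambda$. Hence, on $\Omega$, the function $\mathcal A_x\Theta_0$ is $C\Lambda$-Lipschitz and has magnitude at most $C\sqrt\Lambda$. For an absolute constant $C_1\ge1$, it follows that

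$$\mathcal A_x\Theta_0(z)\ge-C_1\Lambda\,d(z),\qquad d(z):=\min\{\operatorname{dist}(z,Z),\Lambda^{-1/2}\}.\tag{13}$$

### B. Removing the negative radial derivative

We first regularize $d^2$, as in [18]. Let

$$H(z)=\sup_u\big[d(u)^2-2\|u-z\|^2\big].$$

Since $d$ is $1$-Lipschitz, $d^2\le H\le2d^2$. The function $\psi(u)=2\|u\|^2-d(u)^2$ is a maximum of $2$-strongly convex functions, so its conjugate $\psi^*$ is convex and $\frac12$-smooth. As $H(z)=\psi^*(4z)-2\|z\|^2$, the function $H$ is $4$-smooth. Nonnegativity then gives $\|\nabla H\|^2\le8H$.

Define

$$D=\sqrt{H+(240w)^2},\qquad\Psi=-4C_1\Lambda\,wD.$$

Off the finite set $Z$, we have $\|\nabla D\|\le C$ and $\|\nabla^2D\|\le C/D$. Since $|w|\le D/240$, the function $\Psi$ is $C\Lambda$-smooth and $\|\nabla\Psi\|\le C\Lambda D$. Both $\Psi$ and $\nabla\Psi$ vanish on $Z$. On $\Omega$,

$$\mathcal A_x(-wD)=(1-w)\Big(D+\frac{(240w)^2}D\Big)-\frac{w\langle\nabla H,z-x\rangle}{2D}\ge\frac D2-60|w|\ge\frac D4.$$

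Since $D\ge d$, eq. (13) yields $\mathcal A_x(\Theta_0+\Psi)\ge0$ on $\Omega$.

Choose an infinitely differentiable, nondecreasing function $S$ that equals $1$ on $(-\infty,0]$, the identity on $[2,10^5]$, and $10^5+1$ on $[10^5+2,\infty)$. Set $\Theta=S(\Theta_0+\Psi)$.

We have $|\Psi|\ge\Lambda w^2$, and $\Psi$ has the sign of $-w$. Thus $\Theta=1$ for $w\ge400\Lambda^{-1/2}$, and $\Theta=10^5+1$ for $w\le-400\Lambda^{-1/2}$. Extend $\Theta$ by these constants to $\mathcal B(0,40)$.

In the remaining slab, $D\le C\Lambda^{-1/2}$, so $\|\nabla(\Theta_0+\Psi)\|\le C\sqrt\Lambda$. By the chain rule, $\Theta$ is $C\Lambda$-smooth on $\mathcal B(0,40)$ and satisfies

$$1\le\Theta\le10^5+1,\qquad\|\nabla\Theta\|\le C\sqrt\Lambda,\qquad\mathcal A_x\Theta\ge0.$$

It has the same values and gradients as $\Theta_0$ on $Z$.

### C. The function $F$

Define

$$F=\chi\,g\Theta+(1-\chi)G.$$

This function is $C\Lambda$-smooth and has the same value and gradient as eq. (12) at every query. Also $g\Theta\le C_*$ on $\mathcal B(0,40)$, which gives (a). On $\mathcal B(x',1/3)$, we have $\chi=\Theta=1$ and $g=r^2$. Together with the definition of $G$, this gives (c).

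It remains to prove (d). Suppose that $r\ge10\|x-x'\|$. Then $\langle z-x',z-x\rangle\ge0.9r^2$ and $\|z-x\|\le1.1r$. On $\mathcal B(0,40)$, it follows that

$$\mathcal A_x(g\Theta)\ge1.8\gamma r^2\Theta\ge\gamma\Big[g\Theta+\tfrac12\|z-x\|^2\Big].$$

For $\|z\|\ge20$, we have $\|x\|\le\|z\|/10$, and therefore

$$\mathcal A_xG\ge0.9\cdot1.9\,G\ge G+\tfrac12\|z-x\|^2.$$

Thus each of $g\Theta$ and $G$ satisfies the first inequality of eq. (5) wherever its weight in $F$ is positive.

The only other term in $\mathcal A_xF$ is $(g\Theta-G)\mathcal A_x\chi$. It is supported where $20\le\|z\|\le40$. There $g\Theta\le C_*\le G$ and $\mathcal A_x\chi\le0$, so this term is nonnegative.

Finally, $g\Theta\ge cr^2$ on $\mathcal B(0,40)$ and $G\ge\|z\|^2$. These bounds give the second inequality of eq. (5). ∎
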